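# Limits of Tractability for Scenario-based Regularization: Approximation Thresholds for Portfolio and Newsvendor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario-based regularized Sample Average Approximation (SBR-SAA) adds to the empirical cost an $\ell_q$ average of gradient norms at selected scenarios. Fonseca and Junca proposed it as a tractable substitute for Wasserstein Distributionally Robust Optimization (WDRO) and applied it to mean-CVaR portfolios and the multi-product newsvendor. We study how far this tractability extends in the worst case. We assume $\mathrm P\ne\mathrm{NP}$ and measure accuracy by the excess of the objective over the optimal SAA value.

For portfolios with CVaR level $\alpha$, risk aversion $\rho$ and finite $q$, the polynomial-time approximation threshold is exactly $\kappa=1+\rho/\alpha$ for arbitrary scenarios. It is exactly $(1-\alpha+\alpha\kappa^q)^{1/q}$ when the scenarios are the whole sample. WDRO attains both factors, so in this model it is a best possible polynomial-time approximation of its own first-order expansion.

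The newsvendor model can be solved to any precision in polynomial time for $q\le2$, and has no polynomial-time approximation scheme for $q>2$. It can be approximated within any factor above $4/3$, which is optimal for $q=\infty$. Thus no order $q$ admits an approximation scheme in both applications.

**Keywords:** Distributionally Robust Optimization, gradient regularization, Conditional Value-at-Risk, hardness of approximation.

## 1 Introduction

Many decision problems under uncertainty take the form $\min_{x\in\mathcal X}\mathbb E_{\xi\sim\mathbb P}[F(x,\xi)]$, where $\mathbb P$ is known only through observations $\hat\xi_1,\dots,\hat\xi_n\in\mathbb R^d$. Sample Average Approximation (SAA) minimizes
$$S(x):=\frac1n\sum_{i=1}^nF(x,\hat\xi_i).$$
The $p$-WDRO approach minimizes the largest expected cost over a $p$-Wasserstein ball of radius $\varepsilon$ around the empirical distribution (Mohajerin Esfahani and Kuhn, 2018). It can be NP-hard, for example for two-stage programs (Hanasusanto and Kuhn, 2018).

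For $p>1$ and under regularity conditions, the WDRO objective agrees to first order in $\varepsilon$ with SAA plus a gradient penalty (Bartl et al., 2021; Gao et al., 2024). This led Fonseca and Junca (2025) to the SBR-SAA problem
$$\inf_{x\in\mathcal X}\ S(x)+\varepsilon R(x),\qquad R(x):=\Big(\sum_{j=1}^m r_j\|\nabla_\xi F(x,\zeta_j)\|^q\Big)^{1/q}.\tag{1}$$
The scenarios $\zeta_j$ carry positive weights $r_j$ that sum to one. At a kink, the subgradient of largest norm is used. Fonseca and Junca work with $q=2$ and $q=1$, and intend the scenarios to serve one of two purposes:

- *Representing the data.* The basic case is the **full-sample** instance, with $m=n$, $\zeta_j=\hat\xi_j$ and $r_j=1/n$. It is the first-order expansion of $p$-WDRO when $1/p+1/q=1$.
- *Describing adverse events.* Here the user may supply arbitrary scenarios.

They solve (1) for a portfolio model and a newsvendor model using mixed-integer second-order cone programs (MISOCPs). It is natural to ask whether the integer variables can be avoided, at least if some accuracy is given up. The following example shows the obstacle.

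**Example 1.1 (The gradient penalty counts).** Take the portfolio model of Section 3 with four assets, $\alpha=0.05$, $\rho=10$ and $q=1$. Let the full sample consist of $-e_1,\dots,-e_4$ and 96 zero vectors. Every portfolio $w$ is SAA-optimal, with CVaR threshold $\tau=0$. If $w$ holds $s$ assets and $\tau$ is slightly positive, then $R=(1+2s)\|w\|$. This equals $3$ for a single asset and $4.5$ for equal weights, which is what 1-WDRO selects. The regularizer therefore acts as a cardinality penalty. $\diamond$

### Contributions

We compare solutions by the excess of the objective in (1) over the optimal SAA value. The *threshold* of a problem is the infimum of the approximation factors attainable in polynomial time. Assuming $\mathrm P\neq\mathrm{NP}$, we obtain the following values, where $\kappa=1+\rho/\alpha$.

| Model | Order | Threshold |
|---|---|---|
| Portfolio, arbitrary scenarios | $q<\infty$ | $\kappa$ |
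| Portfolio, full sample | $q<\infty$ | $(1-\alpha+\alpha\kappa^q)^{1/q}$ |
| Portfolio | $q=\infty$ | $1$ |
| Newsvendor | $1\le q\le2$ | $1$ |
| Newsvendor | $2<q<\infty$ | in $(1,4/3]$, with limit $4/3$ as $q\to\infty$ |
| Newsvendor | $q=\infty$ | $4/3$ |

1. **An exact threshold for portfolios.** The first two rows are the endpoints of one formula, which depends on how well the scenarios represent the sample (Theorem 3.1). For the parameters $\alpha=0.05$ and $\rho=10$ of Fonseca and Junca, the threshold is $201$ with adverse scenarios. With the full sample it is $\sqrt{2021}\approx45$ for $q=2$ and $11$ for $q=1$.

2. **Optimality of WDRO.** The solutions of 1-WDRO and $p$-WDRO attain the first and second thresholds, respectively (Proposition 3.1). In particular, reading the adverse scenarios does not improve the worst-case factor attainable in polynomial time.

3. **The role of the radius.** For returns in the unit ball, a randomized polynomial-time approximation scheme exists when $\varepsilon$ is at least a fixed multiple of $n^{-1/\max\{d,2\}}$ (Proposition 3.2). This is the rate in the finite sample guarantee of Fonseca and Junca. At every rate $d^{O(1)}n^{-a}$ with fixed $a>0$, the full lower bound applies. This includes the root-$n$ radii of Gao (2023).

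4. **A dichotomy for the newsvendor.** For $q\le2$ the MISOCP can be replaced by a polynomial-time algorithm, and the quadratic order is the last one for which this is possible (Theorem 4.1). We do not determine the exact threshold for finite $q>2$.

These are worst-case statements about solving (1), and they do not concern its out-of-sample performance.

We know of no earlier hardness result for (1) in either model. The closest work shows that minimizing the number of violated linear inequalities is hard to approximate (Arora et al., 1997; Amaldi and Kann, 1998), and that Value-at-Risk portfolio selection is NP-hard (Benati and Rizzi, 2007). We borrow the use of covering problems from the former papers. The additional difficulty in (1) is that the CVaR term charges for the size of every violation, and its threshold can move. Our construction makes this term constant on all covers while holding the threshold in place.

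Section 2 collects definitions and tools. Sections 3 and 4 treat the portfolio and newsvendor models. The Appendix contains the deferred proofs.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $[N]=\{1,\dots,N\}$, and $z_+=\max\{z,0\}$. We write $\widehat{\mathbb P}_n$ for the empirical distribution and $r(T)=\sum_{j\in T}r_j$. An $\ell_\infty$ average is a maximum. The *density* of a subset is its size divided by that of the ground set. Input data are rational and $\varepsilon>0$. The parameters $\alpha,\rho$ are fixed rationals, and $q\ge1$ is a fixed rational or $\infty$.

## 2 Background on Approximation and Hardness

The costs in both applications can have either sign, so ratios of raw objective values are not meaningful. We subtract the SAA value $S^*:=\min_{\mathcal X}S$, which is computable by linear programming.

**Definition 2.1 (Premium).** The *premium* of a decision is
$$\Pi(x):=S(x)-S^*+\varepsilon R(x),$$
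and $\Pi^*:=\inf_{\mathcal X}\Pi$. A *$c$-approximation* is a feasible $x$ with $\Pi(x)\le c\,\Pi^*$. A problem is *solvable to any precision* if a $(1+\delta)$-approximation can be found in time polynomial in the input length and $\log(1/\delta)$.

We use two algorithmic facts from Grötschel et al. (1988).

- A convex function on a product of simplices can be minimized within additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$. It suffices that the function can be evaluated to any precision in polynomial time and has a Lipschitz bound of polynomial bit length.
- A rational-valued, polynomial-time computable submodular function on a product of explicitly listed chains can be minimized in polynomial time.

For the lower bounds, recall that a *Label Cover* instance consists of a bipartite graph with sides $U,V$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{xv}:\Sigma\to\Sigma'$ for each edge $xv$. A labeling $\sigma$ satisfies $xv$ if $\pi_{xv}(\sigma(x))=\sigma(v)$.

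**Theorem 2.1 (Arora et al., 1998; Raz, 1998; Feige, 1998; Håstad, 2001).**

(i) *For every $\gamma>0$, it is NP-hard to distinguish satisfiable Label Cover instances from those in which no labeling satisfies more than a fraction $\gamma$ of the edges. This holds for simple biregular graphs whose degrees and alphabet sizes are bounded in terms of $\gamma$.*

(ii) *There are constants $c_0<c_1$ such that it is NP-hard to distinguish graphs with a cut containing a fraction at least $c_1$ of the edges from graphs in which every cut contains a fraction at most $c_0$.*

Both applications use the next lemma. It is a variant of hypergraph hardness results of Dinur et al. (2005) and Guruswami and Lee (2018). A short proof of the form we need is given in Appendix A.

**Lemma 2.1.** *Fix rationals $\eta,u_1,\dots,u_L\in(0,1)$. There are a constant $\nu\in(0,1]$ and a polynomial-time map from SAT formulas to an integer $N\ge1$ and uniform hypergraphs $H_1,\dots,H_L$ with the following properties. Each $H_i$ has bounded edge size and at most $N/\nu$ edges, and:*

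- *(Yes) If the formula is satisfiable, each $H_i$ has a vertex set of density $u_i$ that contains at most a fraction $u_i+\eta$ of every edge.*
- *(No) Otherwise, in each $H_i$, every vertex set of density at least $\eta$ contains at least $\nu N$ edges.*

## 3 Mean-Risk Portfolio Optimization

### 3.1 Problem Formulation

Let $\alpha\in(0,1)$ and $\rho>0$. A decision consists of a portfolio $w$ in the simplex $\mathcal W\subset\mathbb R^d$ and a threshold $\tau\in\mathbb R$. Its cost is
$$F(w,\tau,\xi)=-w^\top\xi+\rho\Big(\tau+\frac1\alpha(-w^\top\xi-\tau)_+\Big).$$
We call $-w^\top\xi$ the *loss* and $A(w,\tau):=\{j:-w^\top\zeta_j\ge\tau\}$ the *tail set*. The gradient norm is $\kappa\|w\|$ on the tail set and $\|w\|$ elsewhere. Hence
$$R(w,\tau)=\|w\|\,\Gamma\big(r(A(w,\tau))\big),\qquad \Gamma(t):=\big(1+(\kappa^q-1)t\big)^{1/q}.$$
For $q=\infty$, set $\Gamma(0)=1$ and $\Gamma(t)=\kappa$ for $t>0$. We will often use
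$$\Pi(w,\tau)\ge\varepsilon\|w\|\ge\varepsilon/\sqrt d,\qquad S(w,\tau+h)\le S(w,\tau)+\rho h\quad(h\ge0).\tag{2}$$

**Definition 3.1.** An instance is *$\Delta$-representative* if $\sum_{j:\zeta_j\in H}r_j\le\widehat{\mathbb P}_n(H)+\Delta$ for every closed halfspace $H$.

Full-sample instances are $0$-representative, and all instances are $1$-representative.

**Theorem 3.1 (Approximation threshold).** *Let $q<\infty$, fix a rational $\Delta\in[0,1]$, and put $\theta:=\min\{1,\alpha+\Delta\}$. On $\Delta$-representative instances:*

(i) *For every $c>\Gamma(\theta)$, a $c$-approximation can be computed in polynomial time without reading the scenarios.*

(ii) *For every $1\le c<\Gamma(\theta)$, computing a $c$-approximation is NP-hard.*

*Part (ii) holds even when all scenarios are observations, all observations lie in the unit ball, and, if $\Delta=0$, the instance is full-sample. In addition, $\varepsilon$ may be prescribed by any positive rational rule $\varepsilon(n,d)\le d^{O(1)}n^{-a}$, with fixed $a>0$, that is computable in time polynomial in $n$ and $d$.*

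### 3.2 Guarantees of Standard WDRO Approaches

Let $J_p(w,\tau)$ be the $p$-WDRO objective with support $\mathbb R^d$, Euclidean ground metric and radius $\varepsilon$. By Lemma D.1 of Fonseca and Junca (2025), $J_1=S+\varepsilon\kappa\|w\|$. Define
$$\Lambda:=\min_{w,\tau}\big\{S(w,\tau)-S^*+\varepsilon\|w\|\big\}\ \le\ \Pi^*.\tag{3}$$
Up to the constant $S^*$, this is the 1-WDRO problem with radius $\varepsilon/\kappa$.

*Proof of Theorem 3.1(i).* Compute $(w,\tau_0)$ with value at most $(1+\delta)\Lambda$ in (3), where $\tau_0$ minimizes $S(w,\cdot)$. The right derivative of $S(w,\cdot)$ at $\tau_0$ is nonnegative, so $\widehat{\mathbb P}_n(-w^\top\xi>\tau_0)\le\alpha$.

Put $\tau=\tau_0+\delta\varepsilon/(\rho d)$. By Definition 3.1, $r(A(w,\tau))\le\theta$. Then (2) and (3) give
$$\Pi(w,\tau)\le\Gamma(\theta)(1+\delta)\Lambda+\delta\varepsilon/d\le\big(\Gamma(\theta)(1+\delta)+\delta\big)\Pi^*.\qquad\square$$

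At the two endpoints, the usual WDRO solutions attain the threshold without modification.

**Proposition 3.1.** *Let $q<\infty$ and $1/p+1/q=1$.*

(i) *On every instance, each minimizer of $J_1$ is a $\kappa$-approximation.*

(ii) *On full-sample instances, each minimizer of $J_p$ is a $\Gamma(\alpha)$-approximation.*

The proof, in Appendix B, rests on the known expression of robustified risk measures as norm penalties (Wozabal, 2014).

### 3.3 The Lower Bound

*Proof of Theorem 3.1(ii).* Fix a rational $0<\delta<\min\{\alpha,1-\alpha\}/2$. Apply Lemma 2.1 with $L=1$, $u_1=1-\delta$ and $\eta=\delta/2$. We obtain a $k$-uniform hypergraph on $[D]$ with edges $e_1,\dots,e_h$. Call a vertex set a *cover* if it meets every edge. Taking complements in the lemma, a Yes instance has a cover of density $\delta$, while every cover of a No instance has density at least $1-\delta$.

**Step 1: Assets.** Let $d=2D$, and associate with $w\in\mathcal W$ the numbers
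$$y_v:=\frac D\delta(w_v-w_{D+v})\quad(v\in[D]),\qquad \bar y:=\frac1D\sum_vy_v.$$
Every $y\in\{0,1\}^D$ arises from the portfolio with $w_v=(1+\delta y_v)/d$ and $w_{D+v}=(1-\delta y_v)/d$. This portfolio satisfies $\|w\|\le(1+\delta)/\sqrt d$.

Since $\mathbf 1^\top w=1$, every affine function of $y$ equals $-w^\top\xi$ for a suitable $\xi$. We may therefore specify observations by their losses.

**Step 2: Observations and scenarios.** Put
$$\ell_l(y):=1-\sum_{v\in e_l}y_v\quad(l\in[h]),\qquad \ell_0(y):=-hk-\sum_{l=1}^h\ell_l(y).$$
All these functions are nonpositive at the indicator of a cover. The empirical distribution is as follows.

| Observation | Loss | Mass of each |
|---|---|---|
| vertex $v\in[D]$ | $y_v$ | $(\alpha-2\delta)/D$ |
| balancing | $(\alpha-2\delta)(1-\bar y)/\delta$ | $\delta$ |
| constraint $l\in\{0,\dots,h\}$ | $\ell_l(y)$ | $\delta/(h+1)$ |
| zero | $0$ | $1-\alpha$ |

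Repeating observations realizes these masses with $n=O(D(h+1))$.

To obtain the scenario distribution, move mass $\theta-\alpha$ from the zero observation and spread it evenly over the vertex observations. Their total weight becomes $\theta-2\delta$. The instance is $\Delta$-representative because $\theta-\alpha\le\Delta$. For $\Delta=0$ nothing is moved, and we use the full sample.

**Step 3: The SAA objective.** The vertex and balancing observations have total mass $\alpha-\delta$, and their mass-weighted losses sum to $\alpha-2\delta$. The constraint losses also have a constant sum. Hence the mean loss is a constant $\mu$.

Let $S_0:=\mu+\rho(\alpha-2\delta)/\alpha$. Applying $z_+\ge z$ to the vertex and balancing observations gives
$$S(w,\tau)-S_0\ge\frac\rho\alpha\Big[\delta\tau+(1-\alpha)(-\tau)_++\frac{\delta}{h+1}\sum_{l=0}^h(\ell_l(y)-\tau)_+\Big].$$
Since $1-\alpha\ge2\delta$, it follows that
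$$S(w,\tau)-S_0\ge\frac{\rho\delta}\alpha\Big[|\tau|+\frac1{h+1}\sum_{l=0}^h(\ell_l(y)-\tau)_+\Big].\tag{4}$$
If $y$ is the indicator of a cover, the vertex and balancing losses are nonnegative and the others are nonpositive, so $S(w,0)=S_0$. Thus $S^*=S_0$, and every cover is SAA-optimal whatever its size.

**Step 4: Yes instances.** Let $y$ indicate a cover of density $\delta$, and let $\tau\downarrow0$. Only the vertices of the cover and the balancing observation can lie in the tail. Their weight is at most $2\delta$, so
$$\Pi^*\le(1+\delta)\,\Gamma(2\delta)\,\varepsilon/\sqrt d.\tag{5}$$

**Step 5: No instances.** Suppose that
$$\varepsilon\le\varepsilon_0:=\frac{\rho\delta}{\alpha\kappa(k+1)(h+1)}.$$
Given $(w,\tau)$, let $X=\{v:y_v>\tau\}$.

If $X$ misses an edge $e_l$, then $\ell_l(y)-\tau\ge1-(k+1)\tau$, and so $(k+1)|\tau|+(\ell_l(y)-\tau)_+\ge1$. By (4), $\Pi(w,\tau)\ge\kappa\varepsilon_0\ge\kappa\varepsilon$.

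Otherwise $X$ is a cover, and the tail has weight at least $(\theta-2\delta)(1-\delta)$. Since $\Gamma\le\kappa$, the two cases together give
$$\Pi^*\ge\Gamma\big((\theta-2\delta)(1-\delta)\big)\,\varepsilon/\sqrt d.\tag{6}$$
The ratio of the bounds (6) and (5) tends to $\Gamma(\theta)$ as $\delta\to0$. For small enough $\delta$ it exceeds $c$, and the premium of a $c$-approximation then decides satisfiability.

**Step 6: Scale and radius.** The norms of the observations are bounded by an integer $B$ that is polynomial in $D$ and $h$. Dividing the observations, scenarios, $\tau$ and $\varepsilon$ by $B$ divides $\Pi$ by $B$. We obtain data in the unit ball for which the gap holds at every $\varepsilon\le\varepsilon_0/B$.

Repeating the entire sample changes neither distribution. Polynomially many repetitions ensure $\varepsilon(n,d)\le\varepsilon_0/B$. $\square$

Step 4 involves no ties, and Step 5 counts only strict exceedances. The lower bound therefore holds for any choice of subgradient at the kink.

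### 3.4 Two Tractable Regimes

The restrictions on the order and the radius in Theorem 3.1 cannot be dropped.

**Proposition 3.2.**

(i) *For $q=\infty$, the portfolio model is solvable to any precision.*

(ii) *Let $q<\infty$, fix $c>1$, and suppose that all scenarios lie in the unit ball. A $c$-approximation can be found with probability at least $2/3$ in time $2^{O(\min\{d,\varepsilon^{-2}\})}$ times a polynomial in the input length. This is polynomial time if $\varepsilon\ge Cn^{-1/\max\{d,2\}}$ for a fixed $C>0$.*

The proof is in Appendix C. Part (ii) adapts the sample-and-enumerate approach to learning halfspaces with a margin (Ben-David and Simon, 2000; Diakonikolas et al., 2019). Here the margin is created by raising $\tau$.

## 4 Multi-Product Newsvendor Problem

### 4.1 Problem Formulation

Orders lie in $\mathcal X=\prod_{k=1}^d[0,a_k]$, demands are nonnegative, and
$$F(x,\xi)=\sum_{k=1}^d\Big[(c_k-g_k)x_k+b_k\xi_k+(g_k-v_k-b_k)\min\{x_k,\xi_k\}\Big].$$
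Here $c_k,v_k,g_k,b_k$ are the purchase cost, selling price, salvage value and shortage penalty. As in Fonseca and Junca (2025), we assume $b_k\ge v_k-g_k>0$.

The squared gradient norm at $\zeta_j$ is $Q_j=\sum_kQ_{jk}$, where
$$Q_{jk}=\begin{cases}b_k^2,&x_k\le\zeta_{jk},\\(v_k-g_k)^2,&x_k>\zeta_{jk}.\end{cases}$$

**Theorem 4.1 (Dichotomy in the aggregation order).**

(i) *For $1\le q\le2$, the newsvendor model is solvable to any precision.*

(ii) *For every $q\in[1,\infty]$ and $c>4/3$, a $c$-approximation can be computed in polynomial time.*

(iii) *For every $q\in(2,\infty]$, there is $c>1$ for which computing a $c$-approximation is NP-hard.*

(iv) *For every $1\le c<4/3$, there is a finite $q_0$ such that computing a $c$-approximation is NP-hard for each $q\in[q_0,\infty]$.*

*The lower bounds hold on full-sample instances with demands in $\{0,1\}^d$ and $g_k<c_k<v_k$ for all $k$.*

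We first make the problem finite. The distinct scenario demands $z_1<\dots<z_s$ for product $k$ that lie in $[0,a_k)$ divide its range into the intervals
$$[0,z_1],\ (z_1,z_2],\ \dots,\ (z_s,a_k].$$
A *state* $i=(i_1,\dots,i_d)$ chooses one interval for each product, numbered from left to right. Each $Q_{jk}$ is a nonincreasing function of $i_k$.

The function $S$ is separable. Let $f_k(i_k)\ge0$ be the infimum of its $k$th term on the chosen interval, minus the minimum of that term on $[0,a_k]$. With $f=\sum_kf_k$, we have
$$\Pi^*=\min_i\ \{f(i)+\varepsilon R(i)\}.\tag{7}$$
A state can be converted into an order vector with arbitrarily small additive loss, by moving slightly away from any open endpoint. Since $\Pi^*\ge\varepsilon\|v-g\|>0$, it suffices to approximate (7).

### 4.2 Polynomial-Time Algorithms

For $q=2$, problem (7) is a separable cost plus the square root of another separable cost. This structure is familiar from Shen et al. (2003). To cover all $q\le2$ we use submodularity and the monotonicity argument of Topkis (1978).

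*Proof of Theorem 4.1(i).* Scale the prices to integers, so that $Q_j\in\{1,\dots,M\}$ with $M=\|b\|^2$. Let $0<\delta<1$ and $\eta=\delta/(8M^2)$. For each integer $0\le t\le M$, let $\psi(t)$ be a rational number, computed on demand by a fixed procedure, that is within $\eta/2$ of
$$t^{q/2}+\eta\,t(2M-t).$$
Before rounding, the first differences are at least $\eta$ and the second differences are at most $-2\eta$. Hence $\psi$ is nondecreasing and concave on these integers.

Put $G(i)=\sum_jr_j\psi(Q_j(i))$. Then $G^{1/q}/R\in[1-\delta/4,1+\delta/4]$, so it suffices to minimize $f+\varepsilon G^{1/q}$.

For states $i,i'$, the values $Q_j(i)$ and $Q_j(i')$ lie between $Q_j(i\vee i')$ and $Q_j(i\wedge i')$, and the two pairs have equal sums. Concavity of $\psi$ shows that $G$ is submodular. Therefore $h_\mu:=f+\mu G$ is submodular for every $\mu\ge0$.

Let $\mu<\mu'$, and let $i$ and $i'$ be the largest minimizers of $h_\mu$ and $h_{\mu'}$. Since $G$ is nonincreasing and $h_\mu$ is submodular,
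$$h_{\mu'}(i\vee i')-h_{\mu'}(i')\le h_\mu(i\vee i')-h_\mu(i')\le h_\mu(i)-h_\mu(i\wedge i')\le0.$$
Thus $i\le i'$. The largest minimizers form a chain, so the concave function $\mu\mapsto\min_ih_\mu(i)$ has at most $md+1$ linear pieces. The line-intersection method of Eisner and Severance (1976) finds a state for each piece on $[0,2\varepsilon]$, using $O(md)$ submodular minimizations.

Finally, let $i^*$ minimize $f+\varepsilon G^{1/q}$, and let $\mu^*\in(0,2\varepsilon]$ be the derivative of $t\mapsto\varepsilon t^{1/q}$ at $G(i^*)$. A concave function lies below its tangent, so every minimizer of $h_{\mu^*}$ also minimizes $f+\varepsilon G^{1/q}$. One of the listed states is therefore optimal for this objective, and we compare them to the required precision. $\square$

For larger $q$ we round a relaxation at a common quantile. The optimization over the quantile follows an idea from prize-collecting problems (Goemans, 2009).

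*Proof of Theorem 4.1(ii).* By (i), assume $q>2$. Replace each $i_k$ by a probability distribution on its values. Write $\bar f$, $\bar Q_{jk}$ and $\bar Q_j$ for the resulting expectations, and put
$$Z:=\Big(\sum_jr_j\bar Q_j^{\,q/2}\Big)^{2/q}.$$
The function $Z$ is convex in the distributions. Point masses show that $\min(\bar f+\varepsilon\sqrt Z)\le\Pi^*$.

We have $\sqrt Z=\min_{\lambda>0}(Z/\lambda+\lambda)/2$ and $\|v-g\|\le\sqrt Z\le\|b\|$. Solve one convex problem for each $\lambda$ in a geometric grid of ratio $1+\delta$ covering this interval. This yields distributions with
$$\bar f+P\le(1+O(\delta))\,\Pi^*,\qquad P:=\varepsilon\sqrt Z.$$

For $u\in(0,1]$, let $i_k(u)$ be the smallest value whose cumulative probability is at least $u$. There are at most $md+1$ distinct states $i(u)$, and $\int_0^1f(i(u))\,du=\bar f$. Since $Q_{jk}$ is nonnegative and nonincreasing, $\bar Q_{jk}\ge u\,Q_{jk}(i_k(u))$. Consequently $\varepsilon R(i(u))\le P/\sqrt u$.

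Let $V$ be the smallest objective value in (7) among these states. If $V\le P$, we are done. Otherwise,
$$\bar f+P\ge\int_{P^2/V^2}^1\Big(V-\frac P{\sqrt u}\Big)du+P=V-P+\frac{P^2}V=\frac34V+\frac{(V-2P)^2}{4V}.$$
Hence $V\le\frac43(1+O(\delta))\,\Pi^*$. $\square$

### 4.3 Lower Bounds

Consider edges $e_1,\dots,e_h\subseteq[d]$, possibly repeated, and positive rationals $\varphi_k,b_k$. For $K\subseteq[d]$ define
$$\Psi(K):=\sum_{k\notin K}\varphi_k+\bigg(\frac1h\sum_{l=1}^h\Big(\sum_{k\in e_l\cap K}b_k^2\Big)^{q/2}\bigg)^{1/q},\qquad\Psi^*:=\min_K\Psi(K).$$
We call $\big(\sum_{k\in e_l\cap K}b_k^2\big)^{1/2}$ the *load* of $e_l$.

**Lemma 4.1.** *Let $q\in(2,\infty]$ and fix $\eta>0$. In time polynomial in the input length and $\|b\|$, one can construct a number $\omega>0$ and a newsvendor instance, of the kind described at the end of Theorem 4.1, such that*
$$\Psi^*\le\Pi^*/\omega\le\Psi^*+\eta.$$

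*Proof.* Choose $\pi\le1/4$, the reciprocal of a polynomially bounded integer, such that $\pi^{1/q}$ is rational and $4\|b\|\sqrt\pi\le\eta$. The sample has size $h/\pi$. It consists of the indicator vectors of the edges, padded with zero vectors. Let $\pi_k\le\pi$ be the frequency of demand one for product $k$, and set
$$a_k=2,\quad g_k=0,\quad v_k=4\pi b_k,\quad\omega=\varepsilon\pi^{1/q},\quad c_k=(v_k+b_k)\pi_k+\omega\varphi_k.$$
Choose $\varepsilon$ so that $\omega\varphi_k<v_k/2$ for all $k$. Then $0<c_k<v_k\le b_k$.

The $k$th term of $S$ is increasing, with slope $\omega\varphi_k$ on $[0,1]$. In (7), the interval $(0,1]$ therefore costs $0$ and the interval $(1,2]$ costs $\omega\varphi_k$. Ordering zero is never better than choosing $(0,1]$. For a product in no edge these two intervals merge, and we regard it as choosing $(0,1]$, which is also optimal in $\Psi$.

Let $K$ be the set of products choosing $(0,1]$. The gradient norm at an edge observation exceeds the load of that edge by an amount in $[0,\|v\|]$. At a zero observation it equals $\|v\|$. By Minkowski's inequality, $R/\pi^{1/q}$ exceeds the second term of $\Psi(K)$ by an amount between $0$ and
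$$\|v\|\pi^{-1/q}=4\|b\|\pi^{1-1/q}\le\eta.\qquad\square$$

It remains to prove gaps for $\Psi^*$. The first construction matches the case $V=2P$ in the rounding analysis.

*Proof of Theorem 4.1(iv).* Let $V_i=1+i/L$ for $0\le i\le L$. Apply Lemma 2.1 with $u_i=V_i^{-2}$ for $i\in[L]$, and take the disjoint union of the hypergraphs.

Suppose that $H_i$ has $D_i$ vertices and edge size $k_i$. Give each of its vertices the cost $\varphi=1/(LD_i)$ and a rational penalty $b$ with
$$V_i^2\le k_ib^2\le(1+\eta)V_i^2.$$
Add a special vertex with $\varphi=2$ and $b=1$, together with $N$ copies of the edge consisting of this vertex alone.

In a Yes instance, let $K$ consist of the special vertex and the sets supplied by the lemma. Every squared load is at most $(1+\eta)(1+4\eta)$. Since $\int_1^2(1-t^{-2})\,dt=1/2$,
$$\Psi^*\le\frac1L\sum_{i=1}^L(1-V_i^{-2})+1+4\eta\le\frac32+\frac1L+4\eta.$$

Now consider any $K$ in a No instance. If it omits the special vertex, then $\Psi(K)\ge2$. Otherwise, let $i$ be the largest index for which $K$ has density at least $\eta$ in $H_i$, with $i=0$ if there is none. At least $\nu N$ edges have load at least $V_i$, out of at most $(L+1)N/\nu$ edges in total. Thus
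$$\Psi(K)\ge(1-\eta)\frac{L-i}L+\Big(\frac{\nu^2}{L+1}\Big)^{1/q}V_i.$$
For all sufficiently large $q$, including $q=\infty$, this is at least $2(1-\eta)$.

The ratio of the two bounds tends to $4/3$ as $L\to\infty$ and $\eta\to0$. Lemma 4.1 transfers the gap to $\Pi^*$. $\square$

*Proof of Theorem 4.1(iii).* By (iv), assume $2<q<\infty$. Take a graph from Theorem 2.1(ii), with edge set $E$ and no isolated vertices, and give each vertex the penalty $b_k=1$.

For a vertex set $K$, let $\operatorname{cut}(K)$ be the fraction of edges it cuts. With $\chi:=2^{q/2-1}>1$, checking the three possible values of $|e\cap K|$ gives
$$X(K):=\frac1{|E|}\sum_{e\in E}|e\cap K|^{q/2}=\frac\chi{|E|}\sum_{k\in K}\deg(k)-(\chi-1)\operatorname{cut}(K).$$

Add a special vertex $0$ with a large constant penalty $B$, and $|E|$ copies of the edge $\{0\}$. The second term of $\Psi(K\cup\{0\})$ is then $\phi(X(K))$, where $\phi(t)=((B^q+t)/2)^{1/q}$. Put $\sigma=\phi'(0)$. Since $|\phi''|\le\sigma/B^q$ and $0\le X\le2^{q/2}$,
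$$|\phi(X)-\phi(0)-\sigma X|\le\sigma(2/B)^q.$$

Set $\varphi_k=\sigma\chi\deg(k)/|E|$ for the graph vertices. Give vertex $0$ a constant cost larger than $\Psi(\{0\})=\phi(0)+2\sigma\chi$, so that every minimizer contains it. The degree terms cancel, and
$$\Big|\Psi^*-\phi(0)-2\sigma\chi+\sigma(\chi-1)\max_K\operatorname{cut}(K)\Big|\le\sigma(2/B)^q.$$

Choose $B$ with $(2/B)^q<(\chi-1)(c_1-c_0)/4$. Then $\Psi^*$ is bounded by a constant, and its values in the two cases of Theorem 2.1(ii) are separated by a positive constant. This remains true when $\sigma\chi$ is replaced by a close enough rational in the costs. Lemma 4.1, with small $\eta$, completes the proof. $\square$

Combining Theorem 3.1 for finite $q$ with Theorem 4.1 for $q=\infty$ gives the following.

**Corollary 4.1.** *Unless $\mathrm P=\mathrm{NP}$, there is no order $q$ for which the premium has a polynomial-time approximation scheme in both models, even on full-sample instances.*

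## References

Amaldi, E. and Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science* 209.

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences* 54.

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.

Bartl, D., Drapeau, S., Obłój, J. and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proceedings of the Royal Society A* 477.

Ben-David, S. and Simon, H. U. (2000). Efficient learning of linear perceptrons. *NIPS*.

Benati, S. and Rizzi, R. (2007). A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. *European Journal of Operational Research* 176.

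Diakonikolas, I., Kane, D. M. and Manurangsi, P. (2019). Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335.

Dinur, I., Guruswami, V., Khot, S. and Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34.

Eisner, M. J. and Severance, D. G. (1976). Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM* 23.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

Fonseca, D. and Junca, M. (2025). Scenario-based regularization: a tractable framework for distributionally robust stochastic optimization. arXiv:2511.16500.

Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Operations Research* 71.

Gao, R., Chen, X. and Kleywegt, A. J. (2024). Wasserstein distributionally robust optimization and variation regularization. *Operations Research* 72.

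Goemans, M. X. (2009). Combining approximation algorithms for the prize-collecting TSP. arXiv:0910.0553.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guruswami, V. and Lee, E. (2018). Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* 38.

Hanasusanto, G. A. and Kuhn, D. (2018). Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research* 66.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM* 48.

Mohajerin Esfahani, P. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. *Mathematical Programming* 171.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27.

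Shen, Z.-J. M., Coullard, C. and Daskin, M. S. (2003). A joint location-inventory model. *Transportation Science* 37.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wozabal, D. (2014). Robustifying convex risk measures for linear portfolios: a nonparametric approach. *Operations Research* 62.

## Appendix A: Proof of Lemma 2.1

Put $t=\lceil2/\eta\rceil$ and $\lambda=1+16/\eta^3$. Take a Label Cover instance from Theorem 2.1(i) with $\gamma<\eta/(4t\lambda^2)$, and let $N=|U|$. The same instance is used for every $H_i$. Fix $i$ and write $u=u_i=a/M$ with integers $a,M$.

**Step 1: Short lists.** Let $\Omega=[M]^\Sigma$ and $s=\lceil\eta|\Omega|/4\rceil$. For $A\subseteq\Omega$ of size $s$ and $\sigma\in\Sigma$, let $p_\sigma(A)$ be the fraction of $z\in A$ with $z_\sigma\le a$.

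Under the uniform measure on $\Omega$, the functions $\mathbf 1\{z_\sigma\le a\}-u$ are orthogonal and have norm at most one. Bessel's inequality, applied to $\mathbf 1_A$, gives
$$\sum_\sigma(p_\sigma(A)-u)^2\le|\Omega|/s\le4/\eta.$$
Let $\mathcal L(A)$ consist of one fixed default label and all labels with $p_\sigma(A)>u+\eta/2$. Then $1\le|\mathcal L(A)|\le\lambda$.

**Step 2: The hypergraph.** The vertex set is $U\times\Omega$. Choose $v\in V$, distinct neighbors $x_1,\dots,x_t$ of $v$, and sets $A_1,\dots,A_t\subseteq\Omega$ of size $s$. Whenever the projected lists $\pi_{x_lv}(\mathcal L(A_l))$ are pairwise disjoint, include the edge $\bigcup_l\{x_l\}\times A_l$. All edges have size $ts$. Degrees and alphabets are bounded, so there are $O(N)$ edges.

**Step 3: Yes instances.** Given a satisfying labeling $\sigma$, the set $K=\{(x,z):z_{\sigma(x)}\le a\}$ has density $u$. In any edge, all the labels $\sigma(x_l)$ project to $\sigma(v)$. Hence at most one index $l$ has $\sigma(x_l)\in\mathcal L(A_l)$. The fraction of the edge that lies in $K$ is at most $u+\eta/2+1/t\le u+\eta$.

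**Step 4: No instances.** Suppose that a set $K$ of density at least $\eta/2$ contains no edge. Call $x\in U$ *good* if $\{z:(x,z)\in K\}$ has density at least $\eta/4$. At least a fraction $\eta/4$ of $U$ is good. For each good $x$, choose $A_x$ of size $s$ with $\{x\}\times A_x\subseteq K$.

For each $v\in V$, take a maximal collection of good neighbors whose projected lists are pairwise disjoint. It has fewer than $t$ members. The union $Z_v$ of these projected lists has size at most $t\lambda$, and by maximality it meets the projected list of every good neighbor of $v$.

Label each good $x$ uniformly from $\mathcal L(A_x)$ and each $v$ with $Z_v\neq\emptyset$ uniformly from $Z_v$, independently. Label the other vertices arbitrarily. Every constraint at a good vertex is satisfied with probability at least $1/(t\lambda^2)$. By regularity, the expected satisfied fraction is at least $\eta/(4t\lambda^2)>\gamma$, a contradiction.

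Thus every set of density at least $\eta/2$ contains an edge. Starting from a set of density at least $\eta$, repeatedly find an edge and delete one of its vertices. This produces at least $\eta N/2$ distinct edges. A sufficiently small $\nu$ then works for all $i$. $\square$

## Appendix B: Proof of Proposition 3.1

For (i), we have $S+\varepsilon R\le J_1$ everywhere, and $\min J_1-S^*\le\kappa\Lambda\le\kappa\Pi^*$ by (3).

For (ii), the same argument applies once we show that, for each $(w,\tau)$ and a suitable $h$,
$$S(w,\tau)+\varepsilon R(w,\tau)\le J_p(w,\tau),\qquad J_p(w,\tau+h)\le S(w,\tau)+\varepsilon\Gamma(\alpha)\|w\|.\tag{8}$$

**First inequality.** Let $k_i\in\{1,\kappa\}$ be the right derivative of the cost with respect to the loss at $\hat\xi_i$, and put $\bar k=(\frac1n\sum_ik_i^q)^{1/q}$. Move $\hat\xi_i$ a distance $\varepsilon(k_i/\bar k)^{q-1}$ in the direction $-w$. The resulting distribution lies in the Wasserstein ball. By convexity, its expected cost exceeds $S$ by at least $\varepsilon\|w\|\bar k=\varepsilon R$.

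**Second inequality.** Couple a distribution in the ball optimally with $\widehat{\mathbb P}_n$, and let $Y=\|w\|\,\|\xi-\hat\xi\|$. The $L^p$ norm of $Y$ is at most $\varepsilon\|w\|$. Subadditivity of $(\cdot)_+$ and the identity $\rho=\alpha(\kappa-1)$ give
$$F(w,\tau+h,\xi)-F(w,\tau,\hat\xi)\le\max\big\{Y+\alpha(\kappa-1)h,\ \ \kappa Y-(1-\alpha)(\kappa-1)h\big\}.$$

If $q=1$, take $h=\varepsilon\|w\|$. Both terms are then at most $\varepsilon\Gamma(\alpha)\|w\|$.

If $q>1$, take
$$\mu=\frac{\varepsilon\|w\|}{\Gamma(\alpha)^{q-1}},\qquad h=\frac{\mu(\kappa^q-1)}{q(\kappa-1)}.$$
Young's inequality gives $kY\le\mu\big(k^q/q+(Y/\mu)^p/p\big)$. Applying it with $k=1$ and $k=\kappa$ bounds both terms by
$$\mu\big(\Gamma(\alpha)^q/q+(Y/\mu)^p/p\big).$$
Since $\mathbb E(Y/\mu)^p\le\Gamma(\alpha)^q$, the expectation of this bound is at most $\mu\Gamma(\alpha)^q=\varepsilon\Gamma(\alpha)\|w\|$. This proves (8). $\square$

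## Appendix C: Proof of Proposition 3.2

**Step 1: Enumeration.** For $T\subseteq[m]$, consider the convex problem
$$\min\big\{S(w,\tau)-S^*+\varepsilon\Gamma(r(T))\|w\|\ :\ w\in\mathcal W,\ -w^\top\zeta_j\le\tau\ \text{ for all }j\notin T\big\}.\tag{9}$$
For fixed $w$, an optimal $\tau$ is the maximum of a minimizer of $S(w,\cdot)$ and the losses outside $T$. Thus (9) is a convex minimization over the simplex of the kind described in Section 2.

Every decision is feasible in (9) for its own tail set, with value equal to its premium. Conversely, raising $\tau$ by any $h>0$ in a feasible point places its tail set inside $T$, at a cost of at most $\rho h$. Hence $\Pi^*$ is the smallest of the $2^m$ optimal values.

For $q=\infty$, only $T=\emptyset$ and $T=[m]$ are needed. This proves (i).

**Step 2: Sampling.** Let $q<\infty$, fix a small $\delta>0$, and put $\gamma=\min\{1,\delta\varepsilon/\rho\}$ and $\eta=\delta/\kappa^q$. Draw $M$ scenarios independently according to $r$ and give them equal weights. Let $t$ and $t'$ denote the tail weights in the original and sampled instances.

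We claim that $M=O(\eta^{-2}\min\{d,\gamma^{-2}\})$ ensures, with probability at least $2/3$, that for all $(w,\tau)$,
$$t(w,\tau+\gamma\|w\|)\le t'(w,\tau)+\eta,\qquad t'(w,\tau+\gamma\|w\|)\le t(w,\tau)+\eta.\tag{10}$$

Halfspaces have VC dimension $d+1$, so their expected uniform sampling error is $O(\sqrt{d/M})$ (Vershynin, 2018, Section 8.3).

For the bound in terms of $\gamma$, let $\psi(z)=\min\{1,z_+/\gamma\}$, which lies between $\mathbf 1\{z\ge\gamma\}$ and $\mathbf 1\{z\ge0\}$. Consider the functions $\zeta\mapsto\psi(-u^\top\zeta-s)$ with $\|u\|=1$. They are constant on the unit ball unless $|s|\le2$. Symmetrization and the contraction inequality bound their expected uniform sampling error by $O(1/(\gamma\sqrt M))$. Either estimate, together with Markov's inequality, gives (10).

**Step 3: Transfer.** Let $\Pi'$ be the premium of the sampled instance. The function $\Gamma$ is $\kappa^q$-Lipschitz. By (2) and (10), every $h\in[\gamma\|w\|,2\gamma\|w\|]$ satisfies
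$$\Pi(w,\tau+h)\le\Pi'(w,\tau)+3\delta\varepsilon\|w\|\le(1+3\delta)\,\Pi'(w,\tau).$$
The same holds with $\Pi$ and $\Pi'$ exchanged.

Solve the sampled instance within a factor $1+\delta$ by Step 1, and raise $\tau$ by a rational $h$ in this interval. The result is a $(1+\delta)(1+3\delta)^2$-approximation, obtained from $2^M$ convex problems.

Finally, suppose that $\varepsilon\ge Cn^{-1/\max\{d,2\}}$. Then either $d\le\log_2n$ or $\varepsilon^{-2}\le4/C^2$. In both cases $2^M$ is polynomial in $n$. $\square$
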